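\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,cite}
\usepackage{amsmath,amsthm,amsfonts,hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ICA}{\mathsf{ICA}}
\newcommand{\rmax}{\rho_{\max}}
\newcommand{\R}{\mathbf{R}}

\title{A Simple Auction for Allocating Indivisible Items\\ with Concave-Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider welfare maximization with indivisible items when each agent's value is a non-decreasing concave function of her additive utility. Kell and Sun gave a primal-dual algorithm for this problem with approximation ratio $(1+\epsilon)\max_i\mu_i$, where $\mu_i$ is the local curvature of agent $i$'s valuation. We give {\em a short, self-contained proof of their theorem, including its running time}. The algorithm is an ascending auction in which each agent works through a fixed list of bids. Its guarantee rests on a single lemma about secant lines, and its running time is bounded by counting bids. The auction needs neither derivatives nor knowledge of the curvatures. With a different list of bids, the same lemma gives the additive guarantee of Kell and Sun.
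\end{abstract}

\section{Introduction}
\label{sec:intro}

When agents have diminishing returns, how much welfare is lost because items cannot be split, and how easily can we find an allocation that loses no more? Kell and Sun~\cite{KS} studied these questions for {\em Indivisible Allocation with Concave-Additive Valuations} ($\ICA$). An instance has $n$ agents and $m$ items. Agent $i$ has a utility $u_{i,j}\ge 0$ for each item $j$, and a non-decreasing concave valuation $v_i$ defined on $\R_+$. The goal is to partition the items into bundles $A_1,\dots,A_n$ so as to maximize the welfare $\sum_i v_i(u_i)$, where $u_i=\sum_{j\in A_i}u_{i,j}$.

\vspace{3mm}
\noindent{\em Motivation and Background.} The model is an offline, indivisible version of the advertising problem of Devanur and Jain~\cite{DJ}. It contains budgeted allocation, where $v_i(u_i)=\min(u_i,c_i)$. Kell and Sun identified the parameter that governs its integrality gap: the {\em local multiplicative curvature} $\mu_i$, which is the largest factor by which $v_i$ exceeds a secant that is one item wide. Their main theorem~\cite[Theorem 1.1]{KS} states that, for non-negative differentiable valuations, a $(1+\epsilon)\max_i\mu_i$-approximation can be found in time $O(mn\ln(\rmax/\epsilon)/\epsilon)$, where
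\[
U_i=\sum_j u_{i,j}\qquad\text{and}\qquad \rmax=\max_i\frac{v_i'(0)\,U_i}{v_i(U_i)}.
\]

\subsection{Contributions and Techniques}

We give a simpler proof of this theorem. Throughout, $\epsilon\in(0,1]$, and an arithmetic operation or an evaluation of some $v_i$ takes unit time.

\subsubsection{Multiplicative Guarantees}

The proof yields a slightly stronger statement. Here $v_i'(0)$ is the right derivative, which may be infinite.

\begin{theorem}
\label{thm:main}
Consider an instance of $\ICA$ in which each $v_i:\R_+\to\R_+$ is continuous. An allocation whose welfare is within a factor $(1+\epsilon)\max_i\mu_i$ of the best fractional allocation can be computed, without knowledge of the $\mu_i$, in time
\[
O\Big(mn+\frac{mn}{\epsilon}\ln\big(1+\min(\rmax,m)\big)\Big).
\]
\end{theorem}

This contains the theorem of Kell and Sun. If $\rmax\ge2\epsilon$, then $1+\rmax\le(\rmax/\epsilon)^2$, so the time is $O(mn\ln(\rmax/\epsilon)/\epsilon)$. Otherwise it is $O(mn)$, the time needed to read the input.

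The algorithm in~\cite{KS} lets bids {\em descend}. Each agent holds a tangent to her valuation, and she lowers its slope and gives up items until the tangent overestimates her value by a factor of at most $\mu_i$. The analysis imports the dual program of~\cite{DJ}, splits its objective among the agents, and proves a comparison lemma for tangents in order to show that no agent ever gives up too much. A further estimate bounds how far a slope can fall (Lemmas 2.1, 3.2 and 3.4--3.6 there). The algorithm also needs a subroutine that inverts $v_i'$, and it must know or guess the curvature.

Two changes let us do without these steps. First, bids {\em ascend}. An item stays with the best bid it has received, so we never search for its next owner, and each bid takes constant time. An agent who loses too much just resumes bidding. Second, agents are guided by {\em secants}. An agent bids as long as her price per unit of utility is below the slope of the secant that starts at her current utility. She overshoots by at most one item, and the curvature measures exactly the error of a secant that is one item wide. Thus $\mu_i$ enters the proof only once, through its definition.

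\subsubsection{Additive Guarantees}

Kell and Sun also prove a bound in terms of the {\em local additive curvatures} $\alpha_i$~\cite[Theorem 3.7]{KS}. We obtain the same error by spacing the bids evenly.

\begin{theorem}
\label{thm:add}
Consider an instance of $\ICA$ in which each $v_i:\R_+\to\R$ is continuous, and let $w_i=\max_j u_{i,j}$. An allocation whose welfare is within an additive $\sum_i\alpha_i+\epsilon$ of the best fractional allocation can be computed in time $O\big(mn+m^2\sum_i(v_i(w_i)-v_i(0))/\epsilon\big)$.
\end{theorem}

\subsection{Related Work}

The closest work is~\cite{KS}, and we know of no other proof of its main theorem. The curvature parameters and the matching integrality gaps are due to Kell and Sun. So is the observation that a secant scaled by the curvature lies above the valuation, which appears in the proof of their Lemma 3.5. Their algorithm generalizes the primal-dual algorithm of Chakrabarty and Goel~\cite{CG} for budgeted allocation, whose ratio is $4/3+\epsilon$. The idea that an agent should bid a common multiple of her utilities on all items is used in each of~\cite{CG,DJ,KS}.

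Our auction is a form of deferred acceptance~\cite{GS,KC}, and is related to the assignment auctions of Bertsekas~\cite{Ber} and of Demange, Gale and Sotomayor~\cite{DGS}. The device of giving each bidder a fixed list of level-item pairs, with geometrically spaced levels and constant work per entry, comes from the multiplicative auction of Zheng and Henzinger~\cite{ZH} for bipartite matching; see also its extension to $b$-matching~\cite{SFHK}. Our analysis borrows two other familiar steps. We look at the last item an agent wins, as in the analysis of list scheduling~\cite{Gra}, and we sum over the agents so that prices cancel, as in the first welfare theorem. What we add is the secant bidding rule and its analysis.

The additive bound was applied in~\cite{KS} to a smoothed version of asymmetric Nash welfare. Feng and Li~\cite{FL} have since obtained an $(e^{1/e}+\epsilon)$-approximation without smoothing, and Feng, Hu and Li~\cite{FHL} recovered it from a compact convex program. Both papers solve a relaxation and round it, which our auction does not need to do.

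\subsection{Paper Organization}

Section~\ref{sec:prelim} defines the fractional relaxation and the curvature parameters. Section~\ref{sec:def} gives the algorithm, and Section~\ref{sec:analysis} proves Theorems~\ref{thm:main} and~\ref{thm:add}.

\section{Preliminaries}
\label{sec:prelim}

An agent with $v_i(U_i)=v_i(0)$ has the same value in every allocation, so we set such agents aside. Every remaining agent has $0<w_i\le U_i\le mw_i$, where $w_i=\max_ju_{i,j}$. Until Section~\ref{sec:add}, valuations are non-negative, so also $v_i(U_i)>0$.

\subsection{Convex Program Formulation}

A {\em fractional allocation} consists of numbers $x_{i,j}\ge0$ with $\sum_ix_{i,j}\le1$ for every item $j$. It gives agent $i$ the utility $u_i^*=\sum_ju_{i,j}x_{i,j}\in[0,U_i]$. The assignment convex program maximizes $\sum_iv_i(u_i^*)$ over fractional allocations, which include all integral ones. We use it only as a benchmark.

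\subsection{Local Curvature Parameters}

The {\em secant} of $v_i$ over an interval $[z,z+w]\subset\R_+$ is the affine function $s$ that agrees with $v_i$ at $z$ and at $z+w$. By concavity,
\begin{equation}
\label{eq:concave}
s\le v_i\ \text{ on }[z,z+w],\qquad\qquad s\ge v_i\ \text{ on }[0,z]\cup[z+w,\infty).
\end{equation}
Following~\cite{KS}, let $\mu_i\ge1$ be the supremum of $v_i(t)/s(t)$, and let $\alpha_i\ge0$ be the supremum of $v_i(t)-s(t)$. Both suprema range over all $z\ge0$, all positive widths $w\in\{u_{i,1},\dots,u_{i,m}\}$, and all $t\in(z,z+w)$. For Theorem~\ref{thm:main} we may assume that each $\mu_i$ is finite.

We need only the width $w=w_i$. Every secant $s$ of this width satisfies
\begin{equation}
\label{eq:curv}
v_i(t)\le\mu_i\,s(t)\qquad\text{for all }t\ge0.
\end{equation}
This is the definition of $\mu_i$ when $t\in(z,z+w_i)$, and otherwise it follows from $0\le v_i(t)\le s(t)$. We denote the slope of this secant by
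\[
\sigma_i(z)=\frac{v_i(z+w_i)-v_i(z)}{w_i}.
\]
Since $v_i$ is continuous and concave, $\sigma_i$ is continuous and non-increasing.

\section{Approximation Algorithm for $\ICA$}

\subsection{Algorithm Definition}
\label{sec:def}

Each agent makes repeated passes over the items $1,\dots,m$. In her $k$-th pass, agent $i$ bids $r_{i,k}u_{i,j}$ on item $j$, where the {\em rates} $r_{i,k}$ are given by
\begin{equation}
\label{eq:rates}
r_{i,0}=0,\qquad r_{i,k}=(1+\delta)\,r_{i,k-1}+\delta a_i,\qquad\text{with}\quad a_i=\frac{v_i(U_i)}{2U_i},\quad\delta=\frac{\epsilon}{2+\epsilon}.
\end{equation}
Note that $(1+\delta)/(1-\delta)=1+\epsilon$.

The {\em price} $p_j$ of an item is the highest bid it has received so far, and the item belongs to the agent who placed that bid. We write $A_i$ and $u_i$ for the current bundle and utility of agent $i$, and $k_i$ for the pass that contains her next bid. She is {\em active} if $r_{i,k_i}<\sigma_i(u_i)$. Only active agents bid. An agent who loses an item may become active again, and she then continues from where she stopped. Agents also bid on items they already hold.

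\begin{algorithm}[ht]
\caption{Ascending Auction for $\ICA$}
\label{alg:auction}
\DontPrintSemicolon
Set $p_j\leftarrow0$ for each item $j$, and $A_i\leftarrow\emptyset$, $k_i\leftarrow1$ for each agent $i$\;
\While{some agent $i$ has $r_{i,k_i}<\sigma_i(u_i)$}{
  Advance to the next item $j$ of agent $i$'s current pass\;
  \If{$r_{i,k_i}u_{i,j}>p_j$}{Set $p_j\leftarrow r_{i,k_i}u_{i,j}$ and move $j$ to $A_i$\;}
  \lIf{$j=m$}{start a new pass with $k_i\leftarrow k_i+1$}
}
Output $A_1,\dots,A_n$, placing any unsold items arbitrarily\;
\end{algorithm}

\subsection{Analysis}
\label{sec:analysis}

We first count the bids.

\begin{lemma}
\label{lem:time}
Algorithm~\ref{alg:auction} terminates within the time stated in Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
Agent $i$ bids in pass $k$ only if $r_{i,k}=a_i((1+\delta)^k-1)$ is less than $\sigma_i(0)$. She therefore places at most $m\log_{1+\delta}(1+\sigma_i(0)/a_i)$ bids. Moreover, $\sigma_i(0)/a_i\le2\min(\rmax,m)$, because $\sigma_i(0)\le v_i'(0)$ and $\sigma_i(0)\le v_i(w_i)/w_i\le m\,v_i(U_i)/U_i$.

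Initialization takes time $O(mn)$. A bid affects only the bidder and the item's previous owner, so it takes constant time if the active agents are kept in a doubly linked list.
\end{proof}

From now on, all variables have their values at the end of the while loop. Placing the unsold items afterwards cannot decrease the welfare. Let $p(A_i)=\sum_{j\in A_i}p_j$. The next lemma gives each agent a secant whose slope is at most her final rate, and whose intercept is at most her value minus her payment.

\begin{lemma}
\label{lem:secant}
For each agent $i$ there is a point $z\in[0,u_i]$ such that the secant $s_i$ of $v_i$ over $[z,z+w_i]$ has slope at most $r_{i,k_i}$ and satisfies $s_i(0)\le v_i(u_i)-p(A_i)$.
\end{lemma}

\begin{proof}
Let $z_0=\max(u_i-w_i,0)$ and $\lambda=\min(r_{i,k_i},\sigma_i(z_0))$. Since $i$ is inactive and $\sigma_i$ is non-increasing, we have $\sigma_i(u_i)\le\lambda\le\sigma_i(z_0)$. By continuity, $\lambda=\sigma_i(z)$ for some $z\in[z_0,u_i]$. Let $s_i$ be the secant over $[z,z+w_i]$. This interval contains $u_i$, so \eqref{eq:concave} gives
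\[
s_i(0)=s_i(u_i)-\lambda u_i\le v_i(u_i)-\lambda u_i.
\]

It remains to show that $p(A_i)\le\lambda u_i$, which is clear if $A_i$ is empty. Otherwise, consider the last bid of agent $i$ that raised a price, and let $r\le r_{i,k_i}$ be its rate. This bid added at most $w_i$ to her utility, and she gained nothing afterwards. Her utility just before the bid was therefore at least $z_0$. She was active at that time, so $r<\sigma_i(z_0)$, and hence $r\le\lambda$. The price of each $j\in A_i$ was set by this bid or an earlier bid of hers, so $p_j\le ru_{i,j}\le\lambda u_{i,j}$. Summing over $A_i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a fractional allocation $x$ with utilities $u_i^*$, and let $q_i=\sum_jp_jx_{i,j}$ be the price of agent $i$'s share. Unsold items have price zero, so
\begin{equation}
\label{eq:cancel}
\sum_iq_i\le\sum_jp_j=\sum_ip(A_i).
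\end{equation}
Agent $i$ has completed pass $k_i-1$ and prices never fall, so $r_{i,k_i-1}u_{i,j}\le p_j$ for every item $j$. This also holds when $k_i=1$, since $r_{i,0}=0$. Hence
\begin{equation}
\label{eq:pass}
r_{i,k_i-1}\,u_i^*\le q_i.
\end{equation}

Let $s_i$ be the secant from Lemma~\ref{lem:secant}. Its interval lies in $[0,2U_i]$, so \eqref{eq:concave} gives $s_i(0)\ge0$ and $s_i(2U_i)\ge v_i(2U_i)\ge v_i(U_i)=2U_ia_i$. The affine inequality $s_i(t)\ge a_it$ thus holds at both ends of $[0,2U_i]$, and therefore at $t=u_i^*$. Combining this with the bound on the slope, \eqref{eq:rates} and \eqref{eq:pass}, we get
\begin{align*}
s_i(u_i^*)\le s_i(0)+r_{i,k_i}u_i^*
&=s_i(0)+(1+\delta)\,r_{i,k_i-1}u_i^*+\delta a_iu_i^*\\
&\le(1+\delta)\big(s_i(0)+q_i\big)+\delta\,s_i(u_i^*).
\end{align*}
That is, $s_i(u_i^*)\le(1+\epsilon)(s_i(0)+q_i)$. Now \eqref{eq:curv}, the bound on $s_i(0)$ in Lemma~\ref{lem:secant}, and \eqref{eq:cancel} yield
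\[
\sum_i\frac{v_i(u_i^*)}{\mu_i}\le\sum_is_i(u_i^*)\le(1+\epsilon)\sum_i\big(v_i(u_i)-p(A_i)+q_i\big)\le(1+\epsilon)\sum_iv_i(u_i).
\]
In particular, $\sum_iv_i(u_i^*)\le(1+\epsilon)(\max_i\mu_i)\sum_iv_i(u_i)$. Lemma~\ref{lem:time} gives the running time.
\end{proof}

\subsubsection{Adaptation to Additive Guarantee}
\label{sec:add}

Lemma~\ref{lem:secant} and inequalities \eqref{eq:cancel} and \eqref{eq:pass} hold for any rates that increase from $r_{i,0}=0$ without bound, and their proofs do not use the sign of $v_i$.

\begin{proof}[Proof of Theorem~\ref{thm:add}]
Run Algorithm~\ref{alg:auction} with $r_{i,k}=k\epsilon/(mw_i)$. Agent $i$ bids in at most $mw_i\sigma_i(0)/\epsilon=m(v_i(w_i)-v_i(0))/\epsilon$ passes, which gives the running time. By \eqref{eq:concave} and the definition of $\alpha_i$, the secant from Lemma~\ref{lem:secant} satisfies $v_i\le s_i+\alpha_i$ on all of $\R_+$. Using that lemma, \eqref{eq:pass} and $u_i^*\le w_i\sum_jx_{i,j}$, we obtain
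\[
v_i(u_i^*)-\alpha_i\le s_i(0)+r_{i,k_i}u_i^*\le v_i(u_i)-p(A_i)+q_i+\frac{\epsilon}{m}\sum_jx_{i,j}.
\]
Summing over $i$ and applying \eqref{eq:cancel} and $\sum_{i,j}x_{i,j}\le m$ gives $\sum_iv_i(u_i^*)\le\sum_iv_i(u_i)+\sum_i\alpha_i+\epsilon$.
\end{proof}

\end{document}
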